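# From Stars to Seeds: Polynomial-Time Injective Hashing for Almost Every Graph in Every 1-WL Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing neural network sees a graph only through its Weisfeiler-Leman (1-WL) fingerprint. The Subgraph-1-WL test goes further by hashing subgraphs injectively, but in the worst case such a hash is as hard as graph isomorphism. We show that this obstacle disappears on average, whatever the fingerprint. One deterministic algorithm, given a budget $N\ge n$, runs in time $N^{O(1)}$ and computes a canonical form for all but a $1/N$ fraction of the graphs on $\{1,\dots,n\}$ in **every** 1-WL equivalence class. Nothing is assumed about the degrees, or about the number and sizes of the color classes. Hence isomorphism can be tested in polynomial time, with high probability, under every distribution that gives 1-WL-equivalent graphs equal probability. Under the same distributions, rooted Subgraph-1-WL with an injective hash can be run to stability in polynomial time with high probability. The algorithm uses permutation groups, and its exponent is very large. Fixed-order refinement cannot replace it: in some classes of node-labeled graphs, almost every member defeats $k$-WL for all $k=o(\log n)$.

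## 1 Introduction

Message passing neural networks (MPNNs) are at most as expressive as the 1-WL test (Xu et al., 2019; Morris et al., 2019). This limit can look harmless, since 1-WL identifies almost every graph (Babai et al., 1980). But that theorem averages over all graphs, and it says nothing once we condition on a fingerprint that many graphs share. Those are the inputs for which stronger models are built.

Zhao et al. (2022) proposed to uplift MPNNs by encoding one subgraph per node. Their ideal test, Subgraph-1-WL, applies an injective HASH to every egonet. Since this HASH is as hard as graph isomorphism, their model GNN-AK substitutes a base GNN for it. They also show that egonets of small radius miss some global differences, and they suggest using $O(n)$ more general subgraphs.

This raises a basic question. *Given an arbitrary output of 1-WL, can a polynomial amount of further work recover what it missed, at least for a typical graph with that output?*

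**Present Work.** We prove that it can. An adversary may choose the fingerprint, mixing dense and sparse parts, very unbalanced bipartite parts, and color classes of all sizes. Our contributions are as follows.

- **Canonical forms in every class.** One polynomial-time algorithm identifies almost every member of every 1-WL class (Theorem 1).
- **Injective HASH on average.** On almost every member of every class, rooted Subgraph-1-WL can be run to stability in polynomial time, at any radius (Theorem 2).
- **Limits of refinement.** In some node-labeled classes, neither $k$-WL with $k=o(\log n)$ nor egonets of radius $n^{1/3}$ identify the typical member (Theorem 3).

These are complexity results. The algorithm is not a neural network, and we do not claim that it is practical.

## 2 Related work

**Subgraph GNNs.** Standard node-based subgraph GNNs with MPNN encoders are bounded by 3-WL (Frasca et al., 2022), and Zhang et al. (2023) classify their expressiveness. Zhang & Li (2021) show that egonets of logarithmic radius separate almost all pairs of sparse regular graphs.

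**Average-case isomorphism.** Polynomial-time canonization of $G(n,p)$ for all $p$ was completed by Anastos et al. (2024) and Verbitsky & Zhukovskii (2024). For random regular graphs, work begun by Bollobás (1982) was extended to all degrees by Isaev et al. (2026). Theirs is the closest result to ours, since it treats exactly the 1-WL classes with one color. These algorithms are much faster than ours. For arbitrary classes, the best earlier bound we know is the worst-case quasipolynomial bound of Babai (2019).

**Techniques we build on.** From Isaev et al. (2026) we take the plan of first making all cells small and then making them singletons. Like them, we use switchings (McKay, 1981). Complementing dense blocks gives the disparity graph of Anastos et al. (2024). Proposition 1 resembles the structure theory of graphs identified by 1-WL (Kiefer et al., 2015; Arvind et al., 2017). Reducing color degrees before applying the method of Luks (1982) goes back to Zemlyachenko (see Babai & Luks, 1983).

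## 3 General Framework and Theory

Graphs are finite and simple, have node set $[n]$, and may carry integer node labels of $O(\log N)$ bits. Throughout, $N\ge\max(n,2)$.

Two ideas drive the construction. **Insight 1: Large degrees break symmetry.** Unless it merely creates pendant trees, a large degree supplies enough randomness to split some color class into cells of size $O(\log N)$. **Insight 2: What remains is tractable.** After these classes are removed, the graph has bounded color degrees apart from pendant trees.

### 3.1 From Fingerprints to Random Graphs

The 1-WL test outputs canonically ordered color classes. For classes $A,B$, all nodes of $A$ have the same number $d(A,B)$ of neighbors in $B$. Any partition with this property is called *equitable*. The *fingerprint* lists the sizes and labels of the classes and the numbers $d(A,B)$.

**Definition 3.1 (1-WL class).** A 1-WL class is the set of all graphs on $[n]$ with a given fingerprint.

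Fractions of a class count graphs on $[n]$, not isomorphism types. The edges between two color classes, or inside one, form a *block*. Given its color classes, a uniform member of a 1-WL class has independent blocks. Each block is a uniform regular or biregular graph.

**Definition 3.2 (Partial canonical form).** A partial canonical form either declines its input or returns an isomorphic copy of it. It gives identical answers on isomorphic inputs.

On accepted inputs this is an injective HASH. An accepted graph can be tested for isomorphism against *any* other graph, because a declined graph cannot be isomorphic to it.

### 3.2 Theory: Average-Case Analysis

All proofs are in the Appendix.

**Theorem 1.** *There is a partial canonical form, computable deterministically in time $N^{O(1)}$, that declines at most a $1/N$ fraction of every 1-WL class. The exponent is an absolute constant. If it accepts $G$, it also canonizes $(G,\ell)$ within this time for every additional node labeling $\ell$.*

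**Corollary 1.1.** *Under any distribution on graphs on $[n]$ that gives 1-WL-equivalent graphs equal probability, a canonical form is found in time $N^{O(1)}$ with probability at least $1-1/N$.*

For example, the probability of $G$ may be proportional to any nonnegative function computed by an MPNN. We may also condition on any MPNN prediction, however unlikely.

For $t\ge1$, *rooted Subgraph-1-WL of radius $t$* repeatedly recolors each node by the isomorphism type of its colored, rooted $t$-hop egonet, until the partition is stable.

**Theorem 2.** *There is a polynomial-time algorithm with the following property. For all but a $1/n$ fraction of the graphs $G$ in any 1-WL class, it decides for every $t$ and every graph $H$ whether rooted Subgraph-1-WL of radius $t$ distinguishes $G$ from $H$.*

**Theorem 3.** *There is $c>0$ such that, for infinitely many $n$, some 1-WL class of node-labeled graphs of maximum degree 3 has the following property. A $1-o(1)$ fraction of its members $G$ have a non-isomorphic partner that is distinguished from $G$ neither by $k$-WL with $k\le c\log n$, nor by rooted Subgraph-1-WL of radius at most $n^{1/3}$.*

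## 4 Concrete Realization

The algorithm uses large absolute constants $\Delta$, $L$ and $K_0$, and the following published results.

**(T1)** (Schweitzer & Wiebking, 2019.) An *object* over a set $S$ is built by nesting sets and tuples. Its atoms are elements of $S$ and *labeling cosets*, that is, cosets of bijections $S\to[|S|]$ given by generators. Suppose $S$ has an ordered partition into cells of size at most $\kappa$. Then a canonical form of the object with its partition, and the coset of all labelings producing that form, can be computed in time $2^{O(\kappa)}$ times a polynomial in the input size. Objects over $[|S|]$ have a linear order computable in polynomial time.

**(T2)** (Luks, 1982; Babai & Luks, 1983.) Let $\mathcal G$ be the class of groups whose composition factors embed in $\mathrm{Sym}(\Delta+1)$. It is closed under subgroups and quotients. A connected, rooted, node-labeled graph of maximum degree at most $\Delta+1$ has its automorphism group in $\mathcal G$. Its canonical labeling coset is computable in polynomial time.

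**(T3)** (Babai et al., 1982.) A primitive group in $\mathcal G$ of degree $b$ has order at most $b^{\omega}$, where $\omega$ depends only on $\Delta$.

**Step 1: Selecting subgraphs.** Run 1-WL and complement every block of density greater than $1/2$. The fingerprint tells us how to undo this, and the blocks stay independent and uniform. From now on, $d(\cdot,\cdot)$ refers to the modified graph.

For distinct classes, write $A\to B$ if $d(B,A)=1$. Each node of $B$ then has one parent in $A$. A directed path from $A$ to $B$, possibly empty, thus defines a map $B\to A$ whose fibers have equal size.

**Definition 4.1 (Anchor).** A *witness* for a class $A$ consists of a nonempty block $(B,C)$ and a directed path from $A$ to $B$, such that one of the following holds:

- (a) $B=C$. We put $Z=A$.
- (b) $B\ne C$, and a directed path from $A$ to $C$ is also given. We let $Z$ be a disjoint copy of $A$.
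- (c) $B\ne C$, $d(C,B)\ge2$ and $|C|\ge|A|$. We let $Z$ be a disjoint copy of $C$.

The paths must not use the block $(B,C)$, and we require $d(B,C)|B|/|A|\ge\Delta$. A class that has a witness is an *anchor*.

Witnesses are found by reachability, and we choose one per anchor by a fixed rule depending only on the fingerprint. Contracting the block along the maps $B\to A$ and $C\to Z$ gives a multigraph $M$. In case (a) it lives on $A$, and we call it *unipartite*. Otherwise it is *bipartite*, and its partitions and automorphisms are required to respect the two sides.

Let $Q$ be the graph whose vertices are the non-anchor classes and whose edges, loops included, are the nonempty blocks.

**Proposition 1.** *If $A,B\in Q$ and $d(A,B)\ge\Delta$, then $A\to B$ and $AB$ is a bridge of $Q$. The side containing $B$ is a loopless tree whose edges are arrows pointing away from $B$.*

**Step 2: Hashing with seeds.** Let $A$ be an anchor and $m=|A|$. If $m\le K_0\ln N$, keep $A$ as one cell. Otherwise let $\sigma$ be the least positive integer with $(m/\sigma)^\sigma\ge N^4$. Then $\sigma\le6\ln N$.

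A *seed* is an $L$-tuple of subsets of $A$, each of size at most $\sigma$. Color $A$ by membership in these sets and run 1-WL on $M$. The seed *succeeds* if at most $\sigma$ nodes of $A$ end in non-singleton cells.

**Proposition 2.** *In a uniform member of any 1-WL class, each anchor $A$ with $m>K_0\ln N$ has the following properties with probability at least $1-N^{-2}$. Some seed succeeds, and $\mathrm{Aut}(M)$ moves at most $2\sigma$ nodes of $A$.*

We try all seeds and decline if none succeeds. View $M$ as an object over $A$; in the bipartite case it is the multiset of neighborhoods, with multiplicities, of the nodes of $Z$. For each $u\in A$ and each successful seed, canonize $(M,u)$ by (T1), using the cells found by 1-WL. The least result is the hash of $u$.

Automorphisms permute the successful seeds, so two nodes get the same hash exactly when they lie in the same orbit of $\mathrm{Aut}(M)$. Split $A$ by hash value, and decline if a cell has more than $2\sigma$ nodes.

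**Step 3: Pooling.** Let $S$ be the union of the anchors.

**Proposition 3.** *Given $G$, any labeling $\ell$, and an ordered partition of $S$ into cells of size at most $K_0\ln N$, a canonical form of this input can be computed in time $N^{O(1)}$.*

**Complexity Analysis.** Minimality of $\sigma$ gives $(m/\sigma)^\sigma\le mN^4$. Hence $A$ has at most $(3m/\sigma)^\sigma\le(m/\sigma)^{2\sigma}\le N^{10}$ subsets of size at most $\sigma$, and there are at most $N^{10L}$ seeds. At most $n$ rooted multigraphs are hashed. Each call to (T1) has $\kappa=O(\log N)$, so the total time is $N^{O(1)}$.

## 5 Conclusion

No 1-WL fingerprint makes graph isomorphism hard on average. Injective hashes of at most $n$ contracted subgraphs, pooled by group-theoretic methods, identify almost every graph with any given fingerprint. No fixed level of the WL hierarchy does this. Two questions remain open here: whether the exponent can be made small, and whether Theorem 1 holds for the equivalence classes of stronger tests.

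## A Appendix

### A.1 Proof of Theorem 1

Every step of Section 4 is isomorphism-invariant. Only Step 2 can decline, and it does not look at $\ell$. There are at most $N$ anchors, so by Proposition 2 it declines with probability at most $1/N$. Otherwise all cells have size at most $K_0\ln N$, and Proposition 3 applies.

Corollary 1.1 follows because its distributions are mixtures of uniform distributions on 1-WL classes. ∎

### A.2 Proof of Theorem 2

Fix a root and a radius $t$. Let $\hat G$ be the egonet, on node set $U$, labeled by the stable 1-WL colors of $G$ and by a root flag. Condition on the stable coloring of $G$, on $U$, on all edges not inside $U$, and on the stable coloring and fingerprint of $\hat G$.

Replace $\hat G$ by any graph on $U$ with the same stable coloring and fingerprint. Every node keeps its number of neighbors in each color class of $G$, so the coloring and fingerprint of $G$ are unchanged. Distances from the root within $\hat G$ are determined by its coloring and fingerprint. So the nodes with edges leaving $U$ stay at distance $t$, and $U$ is still the node set of the egonet.

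Thus $\hat G$ is conditionally uniform among these graphs. Declining is isomorphism-invariant, so $\hat G$ is declined with probability at most $1/N$. Take $N=n^3$. With probability at least $1-1/n$, the egonets of all roots and all radii are accepted.

The rooted test refines 1-WL. Starting it from the stable 1-WL colors therefore changes neither its stable partition nor its verdict. If $H$ has a different fingerprint, or has a declined egonet of radius $t$, the test distinguishes it from $G$. Otherwise we perform the at most $2n$ refinement rounds on both graphs, using the current colors as $\ell$ in Theorem 1. ∎

### A.3 Proof of Theorem 3

Take a connected cubic graph on $r$ nodes with treewidth $\Omega(r)$, and subdivide each edge $5^r$ times. Apply the construction of Cai et al. (1992) to this base graph. A base node of degree 3 becomes a gadget with four middle nodes and three pairs. A base node of degree 2 becomes two parallel paths. Each pair and each set of middle nodes has its own label.

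The result has maximum degree 3. Twisting one base edge gives a non-isomorphic graph. By Dawar & Richerby (2007), $k$-WL detects the twist only when $k$ is at least the treewidth of the base, up to an additive constant.

Take $5^r$ disjoint copies with disjoint label sets. Then $n=\Theta(r25^r)$, and the label partition is equitable. Consider a uniform member of this 1-WL class. Blocks between classes of size two are perfect matchings. At a base node of degree 3, each of the three pairs splits the middle nodes into halves, independently and uniformly in one of three ways. With probability $2/9$ the splits all differ, and the gadget is then isomorphic to the original one.

So each copy is a twisted or untwisted CFI graph with probability at least $(2/9)^r$, independently. Since $5^r(2/9)^r\to\infty$, some copy is one with probability $1-o(1)$. Twist it to obtain the partner. The labels force any isomorphism to preserve this copy, so the two graphs are non-isomorphic. They are $k$-WL-equivalent for $k\le c\log n$.

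For large $r$, an egonet of radius at most $n^{1/3}$ in this copy lies over a subtree of the base. Over a subtree, twists can be undone, and automorphisms act transitively on each label class. So in both versions of the copy, equally labeled nodes have isomorphic rooted egonets. Subgraph-1-WL never separates such nodes, and the other copies are identical in the two graphs. ∎

### A.4 Proof of Proposition 1

We use induction on $|A|$. By (a), $A\ne B$. If $d(B,A)\ge2$, the smaller of $A$ and $B$ is an anchor by (c). Hence $A\to B$ and $|B|\ge\Delta|A|$.

Let $T$ be a maximal tree of arrows in $Q$ pointing away from $B$. Sizes do not decrease along arrows, so $A\notin T$. Suppose $Q$ has an edge $B'C$ with $B'\in T$, other than $AB$ and the edges of $T$. The path from $A$ to $B'$ through $T$ avoids this edge, and $|B'|\ge\Delta|A|$.

If $C\in T\cup\{A\}$, then $A$ is an anchor by (a) or (b), which is impossible. So maximality of $T$ gives $d(C,B')\ge2$, and then (c) forces $|C|<|A|$. It follows that $d(C,B')\ge|B'|/|C|>\Delta$. By induction, $CB'$ is a bridge, and every class on the side of $B'$ has size at least $|B'|$. That side contains $A$, a contradiction. ∎

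### A.5 Proof of Proposition 2

Condition on all blocks except the witness block $R$. This fixes the maps $B\to A$ and $C\to Z$, and $R$ remains uniform. Write $d=d(B,C)$ and $d'=d(C,B)$.

A *port* is an ordered adjacent pair $(b,c)\in B\times C$. It leads from the image of $b$ in $A$ to the image of $c$ in $Z$. Let $p(X,J)$ count the ports from $X\subseteq A$ to $J\subseteq Z$. Each node of $A$ sends $D$ ports and each node of $Z$ receives $E$ ports, where
$$P:=Dm=E|Z|=d'|C|,\qquad D\ge\Delta,\qquad 2\le E\le D.$$

We fix $\delta_0=10^{-4}$, then the constant $K$ of Lemma 1, then a sufficiently small $\delta\le\delta_0/3$. The constants $\Delta$ and $K_0$ are chosen last. A large $K_0$ makes $m$ large and $\sigma/m$ small. In the bipartite case, Lemmas 1–3 also hold with the two sides exchanged, by the same proofs.

#### Switching estimates

Given a set $F$ of edges, call $c\in C$ *open* if at most $0.9d'$ edges of $F$ meet it.

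**Lemma 1.** *There is an absolute constant $K$ with the following property. Let $|F|\le\delta_0P$ and $bc\in F$. Let $c'\ne b$ be open, with $bc'\notin F$. Then*
$$\Pr[F\subseteq R]\le K\Pr[F-bc+bc'\subseteq R].$$

*Proof.* Let $R\supseteq F$. If $bc'\in R$, then $R$ is already counted on the right. Otherwise let $U$ be the set of neighbors of $c'$ along edges outside $F$, so that $|U|\ge d'/10$. For $w\in U$ we use two operations, allowed when the result is simple:

- A *short switch* replaces $bc,wc'$ by $bc',wc$.
- A *long switch* picks an edge $w'c''\in R\setminus F$ and replaces $bc,wc',w'c''$ by $bc',wc'',w'c$.

Both preserve degrees and produce a graph containing $F-bc+bc'$. A given graph arises from at most $d'$ short switches and at most $d'^2|C|$ long ones. It therefore suffices to find $\Omega(d')$ short switches or $\Omega(d'^2|C|)$ long switches from $R$.

If at least $|U|/8$ nodes of $U$ are not adjacent to $c$, there are enough short switches. Suppose otherwise. Each $w\in U$ is adjacent to at most half of $C$. So at least a third of the nodes $c''\in C$ are non-adjacent to at least $|U|/4$ nodes of $U$.

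For such a $c''$, at least $|U|/8$ neighbors of $c$ are not neighbors of $c''$. The degrees are equal, so at least $|U|/8\ge d'/80$ neighbors of $c''$ are not neighbors of $c$. At most $320\delta_0|C|$ nodes of $C$ meet more than $d'/160$ edges of $F$. This leaves $0.3|C|$ choices of $c''$, each with at least $d'/40$ choices of $w$ and $d'/160$ choices of $w'$.

In the bipartite case all these switches are valid. In the unipartite case, keeping the nodes distinct excludes at most five choices at each step, which is harmless if $d'\ge2000$. If $d'<2000$, take any $w\in U$ and any ordered edge $w'c''\notin F$ at distance more than one from $b,c,c',w$. As $m$ is large, this gives at least $|U|P/2$ long switches. ∎

Since $|F|\le\delta_0P$, at most $3\delta_0|C|$ nodes are not open. We use Lemma 1 in two ways.

*Exposing edges.* Reveal edges one at a time, each time taking a random unrevealed edge at a chosen node. By Lemma 1, any possible other end is at most $K$ times as likely as each of a quarter of the nodes on its side. After enlarging $K$, we obtain:

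> (∗) While at most $\delta_0P$ edges are revealed in total, the next end lies in a given $\theta$-fraction of its side with conditional probability at most $K\theta$.

*Exposing nodes.* To *expose* $X\subseteq A$ is to reveal all edges at its fibers. Suppose $X$ is exposed, $u\notin X$, and $|X|+1\le\delta_0m$. A *pattern* is a possible outcome of exposing $u$.

A *move* replaces a port $(b,c)$ of $u$ by $(b,c')$, where $c'$ is open and not adjacent to $b$. Here $F$ consists of the exposed edges and the pattern. In the unipartite case, neither $c$ nor $c'$ may lie over $X\cup\{u\}$. Each movable port has at least $0.49|C|$ moves. By Lemma 1, a move lowers the conditional probability of a pattern by a factor of at most $K$.

**Lemma 2.** *In this setting, let $Z_1,Z_2,\dots\subseteq Z$ be disjoint sets of size at most $\tau|Z|$, avoiding $X\cup\{u\}$ in the unipartite case. Let $j\ge1$ and the $n_i$ be integers with $\sum_i n_i\ge\theta D\ge2j$. Then*
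$$\Pr[\,p(u,Z_i)=n_i\text{ for all }i\,]\le(8Kj\tau/\theta)^j.$$

*Proof.* We may assume $\theta\le1$ and $j\tau\le1/8$. In a pattern with these counts, choose a sequence of $j$ distinct ports into $\bigcup Z_i$. Move them one after another to nodes outside the at most $j$ sets involved. There are at least $(\theta D/2)^j(|C|/4)^j$ ways to do this.

In the resulting pattern, the sets involved are exactly those whose count is below $n_i$. So the operation can be reversed in at most $(D\cdot j\tau|C|)^j$ ways. Each sequence of moves costs a factor of at most $K^j$ in probability, and the bound follows. ∎

**Lemma 3.** *Let $Y\subseteq A$ be exposed, and let $W\subseteq A\setminus Y$ satisfy $|Y|+|W|\le\delta_0m$. Let $Z_1,Z_2,\dots\subseteq Z$ be disjoint nonempty sets of size at most $|Z|/8$, each receiving at most $3/5$ of its ports from $Y$. In the unipartite case, assume that $Y=\emptyset$ and that the $Z_i$ avoid $W$. Put*
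$$\lambda_i=D|Z_i|/|Z|,\qquad \Lambda=\sum_i\min(\lambda_i,1).$$
*Consider the event that all $u\in W$ have the same vector $(p(u,Z_i))_i$ and, in the unipartite case, that each sends at least $D/2$ ports out of $W$. Its probability is at most $(160K/\Lambda)^{|W|-1}$.*

*Proof.* Expose $W$ node by node. The first node fixes the vector $(n_i)$. Suppose the requirements hold so far, and consider a pattern of the next node $u$ that meets them. Fix $i$.

If $n_i\ge\lambda_i/20$, move a port out of $Z_i$. There are at least $n_i|C|/4\ge\lambda_i|C|/80$ such moves, and each result arises in at most $\lambda_i|C|$ ways.

If $n_i<\lambda_i/20$, move a port into $Z_i$. Of the $\lambda_im$ ports into $Z_i$, at most $0.6\lambda_im+|W|n_i\le0.65\lambda_im$ lie in $F$. So at least a quarter of the nodes over $Z_i$ are open. The node $u$ has at least $D/2-n_i\ge0.49D$ movable ports not leading to $Z_i$. This gives at least $0.12\lambda_i|C|$ candidate moves, of which at most $dn_i\le\lambda_i|C|/40$ are blocked by an existing edge. So at least $\lambda_i|C|/12$ moves remain. Each result arises in at most $(n_i+1)|C|\le2\max(\lambda_i,1)|C|$ ways.

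Let $q$ be the conditional probability that $u$ meets the requirements. In both cases, the patterns obtained for index $i$ have total probability at least $q\min(\lambda_i,1)/(80K)$. Their vectors differ from $(n_i)$ in coordinate $i$ and in at most one other coordinate. Each pattern is therefore obtained for at most two indices, and $q\Lambda/(80K)\le2$. ∎

**Lemma 4.** *With probability at least $1-(\sigma/m)^\sigma$, the following property* (Exp) *holds. For every $X\subseteq A$ with $\sigma\le|X|\le\delta m$:*

- *in the bipartite case, $p(X,J)\le|J|+D|X|/100$ for all $J\subseteq Z$ with $|J|\le\delta|Z|$;*
- *in the unipartite case, $p(X,X)\le D|X|/50$.*

*Proof.* Fix $X$ of size $x$. In the bipartite case, fix the size $j=\theta|Z|$ of $J$; we may assume $1\le j\le Dx$. By (∗), some $J$ of this size fails with probability at most
$$(3/\theta)^j\,2^{Dx}(K\theta)^{j+Dx/100}\le(6K)^{Dx}(K\theta)^{Dx/100}\le\theta^{Dx/200},$$
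since $\theta\le\delta$ is small. In the unipartite case, failure means that more than $Dx/100$ of the revealed edges end over $X$. The same final bound then holds with $\theta=x/m$.

In both cases $\theta\le\min(\delta,Dx/m)$. Summing over $j$ and over all $X$ of size $x$ gives at most
$$\big(3D^4\delta^{D/200-3}(x/m)^2\big)^x\le(x/2m)^x$$
for large $\Delta$. Since $(x/m)^x$ decreases for $x\le\delta m$, the sum over $x\ge\sigma$ is at most $(\sigma/m)^\sigma$. ∎

Call an event *negligible* if its probability is $O((\sigma/m)^\sigma)+e^{-\Omega(m)}$, with constants independent of $K_0$. For large $K_0$, this is at most $N^{-2}$.

#### From small cells to singletons

**Lemma 5.** *There is a constant $0<\rho\le\delta/4$ such that, outside a negligible event:*

1. *every equitable partition of $M$ whose cells in $A$ have size at most $\rho m$ has at most $\sigma$ nodes of $A$ in non-singleton cells;*
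2. *no automorphism of $M$ has a cycle in $A$ longer than $\rho m$.*

*Proof.* The set $Z$ may be far larger than $A$, so a union bound over its partitions is too expensive. We instead partition $Z$ by its edges to a small part of $A$.

A *template* consists of a set $X\subseteq A$ of size $x$, a number $\tau$, and a coloring of $A\setminus X$ with classes of size at most $\tau m$. We require
$$\sigma\le x\le\delta m/2,\qquad 2/m\le\tau\le\min(\delta/2,\,2x/m).$$
Put $g=\lceil2/\delta\rceil+1$ and $\theta=1/(8g)$.

In the bipartite case, pack the color classes by a fixed rule into at most $g$ *groups* $Y$, each of size at most $\delta m$. The *$Y$-profile* of $z\in Z$ lists how many ports it receives from each color class in $Y$. The nodes with a given $Y$-profile form a *rare set* for $Y$ if there are at most $\tau^{1/4}|Z|$ of them.

In the unipartite case there is a single group $Y=\emptyset$, and its rare sets are the color classes.

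The template is *rich* if, for some $Y$, at least $\theta x$ nodes of $X$ each send at least $\theta D$ ports into rare sets for $Y$.

In the next two claims, $a$ is any constant. We take $j$ large in terms of $a$, then $\tau\le\tau_0(a)$ small, and finally $\Delta$ and $m$ large.

**Claim A.** *The probability that* (Exp) *holds and a given template is not rich is at most $\tau^{ax}$.*

In the unipartite case, (Exp) implies richness. In the bipartite case, let $J_Y$ be the set of nodes that receive at least $E/(4g)$ ports from $Y$ and lie in no rare set for $Y$. Put $\mu=\min(Dx,|Z|)$ and $\beta=\delta/(100g)$. We first show that $|J_Y|\le4\beta\mu$ for all $Y$, except with probability $\tau^{ax}$.

If $E\le\tau^{-3/4}$, a color class has at most $\tau mD\le\tau^{1/4}|Z|$ neighbors. Hence $J_Y=\emptyset$.

If $E>\tau^{-3/4}$, put $y=\lceil\beta\mu\rceil$. Since $Dx/|Z|=Ex/m\ge\tau^{1/4}/2$, we have
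$$y\ge\beta\tau^{1/4}|Z|/2\ge\beta|Z|^{3/4}/2,\qquad \beta x\le y\le2\beta\mu.$$
The set $J_Y$ is a union of at most $\tau^{-1/4}\le m^{1/4}$ profile classes, each with at least two nodes. Suppose $|J_Y|\ge2y$. Pick one representative of each class and $y$ further nodes, each assigned to the representative with its profile. The number of possible choices is at most
$$(|Z|+1)^{m^{1/4}}\,(3|Z|/y)^y\,\tau^{-y/4}\le\tau^{-y}.$$

For a fixed choice, expose the representatives and then the further nodes. Apply Lemma 2 with the sides exchanged, noting that $E/(4g)\ge2j$. Each further node copies the profile of its representative with conditional probability at most $(32Kgj\tau)^j\le\tau^{j/2}$. The total probability is at most $g\tau^{(j/2-1)\beta x}\le\tau^{ax}$.

Now assume (Exp) and these bounds on $|J_Y|$. Let $J$ consist of all the $J_Y$, together with the nodes receiving more than $3E/4$ ports from $X$. There are at most $4Dx/(3E)$ nodes of the latter kind. Using $E\ge2$ and $x\le\delta m/2$, we get $|J|\le\min(0.7Dx,\delta|Z|)$.

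By (Exp), at least $Dx/4$ ports from $X$ end outside $J$. Each node outside $J$ receives at least $E/(4g)$ ports from some group, and so lies in a rare set for that group. Thus for some $Y$, at least $2\theta Dx$ ports from $X$ enter rare sets. This implies richness and proves Claim A.

**Claim B.** *Fix a template and a fixed-point-free permutation $f$ of $X$. The probability that the template is rich and that $p(u,J)=p(f(u),J)$ for all $u\in X$ and all rare sets $J$ is at most $\tau^{ax}$.*

The graph of $f$ has maximum degree two. So richness gives a group $Y$ and a set $T\subseteq X$ with $|T|\ge\theta x/6$ and $T\cap f(T)=\emptyset$, whose nodes each send at least $\theta D$ ports into rare sets for $Y$.

Fix $Y$ and $T$, and expose $Y\cup f(T)$. This determines the rare sets for $Y$ and the counts required of each $u\in T$. Now expose $T$ node by node. By Lemma 2, each node has the required counts with conditional probability at most $(8Kj\tau^{1/4}/\theta)^j\le\tau^{j/8}$. The total is at most $g2^x\tau^{j\theta x/48}\le\tau^{ax}$, which proves Claim B.

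**Part 1.** Take $a=8/\delta+2$ and $\rho=\min(\delta/4,\tau_0(a)/2)$. From a partition violating part 1, we build a template with $\tau=2s/m$ as follows.

- If at most $\delta m/2$ nodes of $A$ lie in non-singleton cells, let $X$ consist of them. Put $s=1$ and give all other nodes distinct colors.
- Otherwise add cells to $X$ in decreasing order of size until $x\ge\delta m/4$. Let $s\ge2$ be the size of the last one. Merge the other cells into color classes of size less than $2s$, all but at most one of size at least $s$.

Let $f$ permute each cell of $X$ cyclically, in a fixed order. Color classes are unions of cells, so rare sets are too. Equitability then gives the equalities in Claim B.

For given $x$ and $s$, the template and $f$ can be chosen in at most $m^{2x}$ ways if $s=1$, and in at most $(4m/s)^m$ ways if $s\ge2$. Both numbers are at most $\tau^{-8x/\delta}$. By the two claims, each pair $(x,s)$ contributes probability at most $2\tau^{2x}$ on (Exp). The sum is at most
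$$\sum_{x>\sigma}2(2/m)^{2x}+2m^2(2\rho)^{\delta m/2},$$
which is negligible.

**Part 2.** Fix a permutation $\pi$ of $A$ with a cycle longer than $\rho m$. Let $X$ be $\lfloor\rho m\rfloor$ consecutive nodes of that cycle. Give all other nodes distinct colors, and put $\tau=2/m$. As $m$ is large, we may now take $a=4/\rho$.

Repeat the proof of Claim B with $f=\pi^{-1}$, choosing $T$ to avoid the two ends of $X$. Then $f(T)\subseteq X$ and $\pi(T)\subseteq X$, so $T$ avoids $\pi^{-1}(Y)$. Expose $\pi^{-1}(Y)$ as well as $Y\cup f(T)$.

If $\pi$ extends to an automorphism, the counts required of $u\in T$ are again determined. In the bipartite case, $u$ sends as many ports to nodes of a given $Y$-profile as $f(u)$ sends to nodes of the corresponding $\pi^{-1}(Y)$-profile. In the unipartite case, $p(u,z)=p(f(u),\pi^{-1}(z))$.

Together with Claim A, this shows that (Exp) holds and $\pi$ extends with probability at most $2\tau^{ax}\le2(2/m)^{3m}$. Summing over at most $m^m$ permutations finishes the proof. ∎

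#### From seeds to small cells

**Lemma 6.** *For a suitable constant $L$, outside a negligible event, some seed makes 1-WL split $A$ into cells of size at most $\rho m$.*

*Proof.* Choose constants in the following order:

- $\Lambda_1$ with $(160K/\Lambda_1)^{\rho/3}\le1/20$, and $\rho'=\min(\delta,1/(8\Lambda_1))$;
- $\Lambda_2$ with $(160K/\Lambda_2)^{\rho'/3}\le1/20$;
- $h=\lceil3\Lambda_1\rceil$, $\delta'=2^{-h}\delta$ and $r=2^h+\lceil\Lambda_2/\delta'\rceil$;
- a sufficiently small $\varepsilon$, then $\eta=\varepsilon/(3r)$ and $L=r(\lceil1/\eta\rceil+1)$.

A *probe* is a sequence of at most $r$ disjoint nonempty sets $Y_i\subseteq A$ whose union $Y$ has size at most $\varepsilon m$. There are at most $2^mr^{\varepsilon m}\le4^m$ probes.

**Constructing the seed.** Assume (Exp). Join two nodes of $A$ if they are adjacent in $M$ (unipartite case) or have a common neighbor (bipartite case). Closed neighborhoods in this auxiliary graph have at most $\xi$ nodes, where $\xi=D+1$ or $\xi=DE$ respectively.

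A union $X$ of components with $\delta m/2\le|X|\le\delta m$ would violate (Exp). In the bipartite case, this is because all its ports end in a set of $D|X|/E$ nodes. So some component has at least $\delta m/2$ nodes.

We build the sets $Y_i$ greedily. While at most $\varepsilon m$ nodes are used, take the least $t$ for which some ball of radius $t$ has at least $\eta m/\xi$ unused nodes. This ball is a single node or a union of at most $\xi$ balls of radius $t-1$. It therefore has at most $\eta m$ unused nodes. Add them to the current set $Y_i$, and add the center to the seed as a singleton.

After at most $\lceil1/\eta\rceil$ steps, $|Y_i|\ge m/\xi$. Now add $\sigma$ more unused nodes to $Y_i$, and add them to the seed as one set. Doing this $r$ times gives a seed and a probe with
$$\max(\sigma,m/\xi)\le|Y_i|\le3\eta m.$$
In an equitable partition, balls around singleton cells are unions of cells. So each $Y_i$ is a union of cells of the stable coloring for this seed.

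**Excluding a large cell.** Suppose that coloring has a cell in $A$ larger than $\rho m$. It contains a set $W$ of size $\lceil\rho m/2\rceil$ disjoint from $Y$. In the unipartite case, we can also arrange that each node of $W$ sends at least half its ports out of $W$. To do so, apply (Exp) to $\lceil0.6\rho m\rceil$ nodes of the cell outside $Y$, and discard the at most 4% that fail.

We shall associate with the probe sets $Z_i$ that are unions of cells and satisfy the hypotheses of Lemma 3 with $\Lambda\ge\Lambda_1$. In the bipartite case they will be determined by exposing $Y$. All nodes of $W$ have the same counts into these sets. For a fixed probe and a fixed $W$, Lemma 3 bounds the probability of this by $20^{-m}$. A union bound over $4^m$ probes and $2^m$ sets $W$ then completes the proof.

*Unipartite case.* Take $Z_i=Y_i$ and expose nothing. Each $\lambda_i\ge1/2$, so $\Lambda\ge r/2\ge\Lambda_1$.

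*Bipartite case, when at least $\Lambda_2/\delta'$ sets satisfy $E|Y_i|\ge\delta'm$.* Call $(p(Y_i,z))_i$ the profile of $z$. Apply Lemma 3 with the sides exchanged and nothing exposed, testing $\lceil\rho'|Z|/2\rceil$ nodes of $Z$ against the sets $Y_i$. Here $\Lambda\ge\Lambda_2$, so the probability of equal profiles is at most $20^{-|Z|}$. Take a union bound over probes and subsets of $Z$. Outside a negligible event, no profile of any such probe is shared by more than $\rho'|Z|$ nodes.

Discard the at most $2\varepsilon|Z|$ nodes that receive more than half their ports from $Y$. Pack the remaining profile classes, by a fixed rule, into sets $Z_i$ of size between $\rho'|Z|$ and $2\rho'|Z|$, ignoring any remainder. This gives at least $1/(4\rho')\ge\Lambda_1$ sets, each with $\lambda_i\ge D\rho'\ge1$.

*Remaining bipartite case.* At least $2^h$ sets satisfy $E|Y_i|<\delta'm$. Replace the probe by $2^h$ of them, in increasing order of size. Let $X_i$ be the union of the first $2^i$, so that $Y=X_h$. Then $|X_i|\ge2|X_{i-1}|$ and $D|Y|\le\delta|Z|$.

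For $1\le i\le h$, let $Z_i$ consist of the nodes receiving exactly one port from $X_i$ and none from $X_{i-1}$. These sets are disjoint and have size at most $\delta|Z|$. By (Exp), $X_i$ has at least $0.99D|X_i|$ neighbors, so at least $0.98D|X_i|$ nodes receive exactly one of its ports. Hence
$$|Z_i|\ge0.48D|X_i|,\qquad \lambda_i=E|Z_i|/m\ge0.48,$$
and $\Lambda\ge0.48h\ge\Lambda_1$.

It remains to bound the number of ports from $Y$ into $Z_i$. For a fixed probe, expose $X_i$, which determines $Z_i$. If the displayed bounds hold, reveal the other $v=(E-1)|Z_i|\ge0.24m$ ports into $Z_i$. At most $2\delta P$ edges are revealed in all. By (∗), more than $v/10$ of these ports come from $Y$ with probability at most $2^v(K\varepsilon)^{v/10}\le20^{-m}$.

Outside a negligible event, this happens for no probe and no $i$. The fraction of ports into $Z_i$ that come from $Y$ is then at most $1/E+1/10\le3/5$, as required. ∎

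**Completing the proof of Proposition 2.** Lemma 6 and part 1 of Lemma 5 give a successful seed. The cycles of an automorphism form an equitable partition, so by both parts of Lemma 5, each automorphism moves at most $\sigma$ nodes of $A$. A node in a nontrivial orbit is moved by at least half of all automorphisms. By averaging, there are at most $2\sigma$ such nodes. ∎

### A.6 Proof of Proposition 3

We run the string canonization recursion of Babai & Luks (1983), with (T1) as its base case.

**Lemma 7.** *Let $\Gamma\le\mathrm{Sym}(h)\times\mathrm{Sym}(s)$, with $h,s\le N$. Suppose its first projection lies in $\mathcal G$ and its orbits on $[s]$ have size $O(\log N)$. Let $x=(x_1,\dots,x_h)$ be a string of objects over $[s]$, of size $N^{O(1)}$. In time $N^{O(1)}$ we can compute a representative of the orbit $\Gamma x$ that depends only on $\Gamma$ and this orbit, together with the coset of elements taking $x$ to it.*

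*Proof.* We solve the problem for the restriction of $x$ to any $\Gamma$-invariant set $I$ of positions.

If $\Gamma$ is intransitive on $I$, solve the problem on the first orbit and apply a resulting element. Replace $\Gamma$ by the stabilizer of that part of the string, and continue on the remaining positions.

If $\Gamma$ is transitive and $|I|>1$, choose a system of $b\ge2$ blocks on which it acts primitively, by a rule depending only on $\Gamma$. By (T3), the kernel $\Gamma'$ of this action has index at most $b^\omega$. For each coset $\Gamma'\gamma$, solve the problem for $\Gamma'$ and $\gamma x$. Keep the least result and merge the cosets that attain it. The orbits of $\Gamma'$ on $I$ have size at most $|I|/b$, so by induction the recursion has at most $|I|^{\omega+1}$ leaves.

If $I=\{i\}$, let $\Gamma_2$ be the second projection. Apply (T1) to the pair $(x_i,\Gamma_2)$, reading $\Gamma_2$ as a labeling coset and using its orbits as cells. For a canonical labeling $\pi$, both $\pi x_i$ and $\Gamma_2\pi^{-1}$ depend only on $\Gamma_2$ and the orbit of $x_i$. Let $\psi$ be the lexicographically least element of $\Gamma_2\pi^{-1}$. Return $\psi\pi x_i$, together with the preimage in $\Gamma$ of the coset of all such $\psi\pi$. ∎

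**Decomposing the graph.** Root each component of $Q$ at a smallest class. Each tree in Proposition 1 lies on the side of its bridge away from the root, because its classes are larger than the class at the other end. So these trees are nested or disjoint.

Call the classes in these trees *pendant*, and the other classes of $Q$ *core*. Then $G-S$ consists of the graph on the core classes, with rooted trees attached to its nodes. A core node has fewer than $\Delta$ neighbors in each core class.

For $w\notin S$, define an object $X_w$ over $S$ recursively. It records the color of $w$, the label $\ell(w)$, the neighbors of $w$ in $S$, and the multiset of objects of its pendant children. A *decorated component* is a component $H$ of the core graph together with $(X_w)_{w\in H}$.

**Canonizing one component.** Replace each node of $H$ by a path with one node for each color class. Label each path node by its position and by the color of the original node. Attach each original edge, at either end, to the position indexed by the color of the other end. This preserves isomorphisms and gives maximum degree at most $\Delta+1$. So for each $v\in H$, (T2) gives a canonical coset of labelings of $(H,v)$, with group in $\mathcal G$.

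Take the product of this coset with the coset of labelings of $S$ that list the cells in order. Apply Lemma 7 to the string $(X_w)$. The result is a numbered copy of the rooted decorated component. Let $\mathrm{code}(H)$ be the least result over all $v$, written as a bit string.

Merging the cosets that attain this code gives all isomorphisms from the decorated component to its numbered copy that respect the cells. Their restrictions to $S$ form a labeling coset $\Phi_H$. A cell-preserving bijection $\varphi:S\to S'$ extends to an isomorphism of decorated components $H\to H'$ exactly when
$$\mathrm{code}(H)=\mathrm{code}(H')\quad\text{and}\quad\Phi_{H'}=\Phi_H\varphi^{-1}.$$

**Combining the components.** Form one object over $S$ from the fingerprint, the graph $G[S]$ with its colors and labels, and the multiset of pairs $(\mathrm{code}(H),\Phi_H)$. By the last criterion, two inputs are isomorphic exactly when their objects are isomorphic by a cell-preserving map.

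Canonize this object by (T1). Rebuild a graph from the result by attaching the coded components in sorted order, each through the least element of its coset. Finally, undo the complementations of Step 1. The output is isomorphic to the input and depends only on its isomorphism type. Every step takes time $N^{O(1)}$. ∎
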